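# Detecting relevant changes that are triggered by the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of the hypothesis $\|\mu_1-\mu_2\|\le\Delta$ of no relevant change treat the change-point as a fixed unknown number. This paper asks what happens if it is a stopping time, as when an intervention responds to past observations. The level of a classical change-point test is unaffected. The level of a relevant test is affected, although the change-point can still be estimated with negligible error. For every efficient test the worst-case level tends to one as earlier change-points are admitted. For the test of Dette and Wied it stays below $0.08$ at nominal level $0.05$, provided that only the mean changes. We construct tests and confidence intervals for time series that are asymptotically exact for every stopping time, and we characterize all efficiencies that such tests can have in the Gaussian model. If the variance is constant, their local power functions are exactly those of classical change-point tests. The best efficiency that can be guaranteed for break fractions in $[a,b]$ is then $\big(1+\frac14\log\frac{b(1-a)}{a(1-b)}\big)^{-1}$.

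## 1 Introduction

Dette and Wied (2016) proposed to test whether a structural break is large enough to matter. If $\mu_1$ and $\mu_2$ are the means of a series $Z_1,\dots,Z_n$ before and after a change-point $K$, their hypotheses are
$$H_0:\|\mu_1-\mu_2\|\le\Delta\qquad\text{versus}\qquad H_1:\|\mu_1-\mu_2\|>\Delta \tag{1.1}$$
for a given $\Delta>0$. The idea has since been carried to functional data, the supremum norm and self-normalization [see Dette, Kokot and Aue (2020), Dette, Kokot and Volgushev (2020), Cai and Hu (2025) and Bastian (2026)]. Much of this later work compares the two sample means at an estimated change-point. That comparison is asymptotically as good as if $K$ were known [see Bai (1994)], unless the break is too small to be located [see Elliott and Müller (2014)].

In all of these references $K$ is not random. Many breaks, however, are reactions. A central bank changes course after inflation has exceeded its target for long enough, and an exchange rate regime ends when a threshold is hit [see Flood and Garber (1983)]. A simple rule of this kind, with $0<a<b<1$, is
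$$K=\min\Big\{k\ge na:\ \sum_{i\le k}(Z_i-\mu_1)\ge c\sqrt n\Big\}\wedge\lfloor nb\rfloor .$$
The statistician knows neither the rule nor the target $\mu_1$. Under the classical null hypothesis nothing happens at time $K$, so the rule is immaterial. Under the null hypothesis in (1.1) a break does occur, and the rule becomes an infinite dimensional nuisance parameter. We ask whether (1.1) can be tested without knowing the rule, and at what cost.

Data-dependent change times have been studied for other purposes in sequential detection [see Moustakides (2008)] and in parametric switching models [see Kim et al. (2008)]. The closest ideas come from adaptive experiments. Our construction uses the variance spending device of Fisher (1998) [see also Hadad et al. (2021)]. Our lower bounds start from the link between optional stopping and martingales of conditional rejection probabilities [see Müller and Schäfer (2004), Ramdas et al. (2020) and Koning and van Meer (2025)]. Adusumilli (2023) finds optimal tests for a given stopping rule, and Chen and Andrews (2023) find optimal procedures conditional on the stopping time. Here the rule is unknown, the level is unconditional, and power is wanted at all dates at once. We are not aware of an earlier treatment of this problem.

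Section 2 shows that the usual tests exceed their level, and that the excess is small for the statistic of Dette and Wied. Section 3 develops tests that are asymptotically exact for all stopping times, allowing the variance and the dependence structure to change with the mean. Section 4 contains the main results. It characterizes the attainable efficiencies and, for constant variance, the attainable power functions. It also gives a sharp bound for conservative tests. Section 5 derives the weights with maximin efficiency and treats parameters other than the mean.

## 2 Triggered changes in the mean – motivation

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent, identically distributed and centered in $\mathbb R^d$, with nonsingular covariance $\Sigma$, and let
$$Z_i=\mu_1I\{i\le K\}+\mu_2I\{i>K\}+\varepsilon_i .$$
Throughout the paper $K=K_n$ is a random integer with $T=K/n\in[a,b]$, where $0<a<b<1$. A break at the *fixed date* $t\in[a,b]$ means that $K=k_n(t)$, the integer in $[na,nb]$ nearest to $nt$. We write
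$$\delta=\mu_1-\mu_2,\qquad G(s,t)=s\wedge t-st,\qquad p(t)=t(1-t),\qquad z=\Phi^{-1}(1-\alpha),$$
where $\Phi$ is the standard normal distribution function. Further, $W$ is a standard Brownian motion and $B(s)=W(s)-sW(1)$.

Consider the interpolated CUSUM process
$$\hat{\mathbb U}_n(s)=\int_0^sZ_{\lceil nx\rceil}dx-s\int_0^1Z_{\lceil nx\rceil}dx,$$
and let $\hat t$ be the smallest maximizer of $\|\hat{\mathbb U}_n\|$ on $[a,b]$. The difference of the two segment means is $\hat\delta=\hat{\mathbb U}_n(\hat t)/p(\hat t)$. Put $\hat v=\hat\delta/\|\hat\delta\|$ and $\hat\sigma^2=\langle\hat v,\hat\Sigma\hat v\rangle$, where $\hat\Sigma$ is consistent. The two-sample test rejects if
$$\|\hat\delta\|>\Delta+z\hat\sigma/\sqrt{np(\hat t)}. \tag{2.1}$$
The test of Dette and Wied rejects if
$$\frac3{p(\hat t)^2}\int_0^1\|\hat{\mathbb U}_n(s)\|^2ds>\Delta^2+\frac{z\hat\tau}{\sqrt n},\qquad \hat\tau^2=\frac{4\|\hat\delta\|^2\hat\sigma^2(1+2p(\hat t))}{5p(\hat t)^2}. \tag{2.2}$$
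At a fixed date both have asymptotic level $\alpha$, and the Pitman efficiency of (2.2) relative to (2.1) is $5p/(1+2p)\le5/6$.

**Theorem 2.1.** *Let $\|\delta\|=\Delta$.*

*(a) For each of the tests (2.1) and (2.2) there are two-valued stopping times $K_n$ for which the rejection probability converges to a limit greater than $\alpha$.*

*(b) For arbitrary random $K_n$, stopping times or not, the test (2.2) satisfies*
$$\limsup_{n\to\infty}\mathbb P(\text{rejection})\le\alpha+\frac{\sqrt6-2}{4}\,e^{-z^2/2}.$$

**Proof.** Let $v=\delta/\Delta$ and $\sigma^2=\langle v,\Sigma v\rangle$. Let $W_n$ be the interpolated partial sum process of $\langle v,\varepsilon_i\rangle/(\sigma\sqrt n)$. It does not involve $K$ and converges weakly to $W$. We have $\hat{\mathbb U}_n=G(\cdot,T)\delta+n^{-1/2}B_n$, where $\sup\|B_n\|=O_P(1)$ and $\langle v,B_n(s)\rangle=\sigma\{W_n(s)-sW_n(1)\}$. Lemma 3.1 below gives $\hat t-T=o_P(n^{-1/2})$.

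Expanding the norms and using $\int G(s,t)^2ds=p(t)^2/3$, we find that each test rejects if $\xi_n(T)+o_P(1)>z$. Here $\xi_n(t)=\int w_t\,dW_n$ with $\int w_t^2=1$, and $\xi_n$ converges in $C[a,b]$, jointly with $W_n$, to
$$\xi(t)=\frac{B(t)}{\sqrt{p(t)}}\quad\text{for (2.1)},\qquad \xi(t)=\frac{\eta(t)}{\sqrt{\kappa(t)}}\quad\text{for (2.2)},$$
where $\eta(t)=\int G(s,t)B(s)ds$ and $\kappa=\operatorname{Var}\eta$. For $s\le t$ the weights are
$$w_t(s)=\sqrt{\frac{1-t}{t}}\qquad\text{and}\qquad w_t(s)=\frac{(1-t)\{t(2-t)-3s^2\}}{6\sqrt{\kappa(t)}},$$
respectively. In both cases $w_a$ and $w_b$ are different elements of $L^2[0,a]$.

(a) Put $r_t^2=\int_a^1w_t^2>0$. Given $W$ on $[0,a]$, the probability of $\{\xi(t)>z\}$ is
$$g_t=\Phi\Big(r_t^{-1}\Big\{\int_0^aw_t\,dW-z\Big\}\Big).$$
If $w_a/r_a=w_b/r_b$ on $[0,a]$, then taking norms gives $r_a=r_b$ and hence $w_a=w_b$ on $[0,a]$, which is false. Therefore $\mathbb P(g_a=g_b)=0$. Evaluate $g_a$ and $g_b$ at $W_n$, and let $K=k_n(a)$ if $g_a>g_b$ and $K=k_n(b)$ otherwise. This is a stopping time. By the continuous mapping theorem the rejection probability tends to
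$$\mathbb E\max(g_a,g_b)=\alpha+\tfrac12\mathbb E|g_a-g_b|>\alpha .$$

(b) The upper limit is at most $\mathbb P(\max_{[a,b]}\xi\ge z)$. The process $\xi$ is Gaussian with unit variance and continuously differentiable paths. Rice's formula for the number of upcrossings [see Davies (1977)] bounds this probability by
$$\alpha+\frac{e^{-z^2/2}}{2\pi}\int_a^b\sqrt{\operatorname{Var}\xi'(t)}\,dt .$$
The sine expansion of $B$ and the Fourier series of the Bernoulli polynomials give
$$\kappa=2\sum_{j\ge1}\frac{\sin^2(j\pi t)}{(j\pi)^6}=\frac{p^2(1+2p)}{45},\qquad \operatorname{Var}\eta'=2\sum_{j\ge1}\frac{\cos^2(j\pi t)}{(j\pi)^4}=\frac{1-15p^2}{45}.$$
Since $(p')^2=1-4p$, it follows that
$$\operatorname{Var}\xi'=\frac{\kappa\operatorname{Var}\eta'-(\kappa'/2)^2}{\kappa^2}=\frac{(1+2p)(1-15p^2)-(1+3p)^2(1-4p)}{p^2(1+2p)^2}=\frac{6p}{(1+2p)^2}.$$
Finally, the substitution $t=(1-\cos\theta)/2$ yields
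$$\int_0^1\frac{\sqrt{6p}}{1+2p}\,dt=\frac{\sqrt6}2\int_0^\pi\Big(1-\frac1{1+\frac12\sin^2\theta}\Big)d\theta=\frac\pi2(\sqrt6-2).\qquad\Box$$

For $\alpha=0.05$ the bound in (b) is below $0.08$, whatever $a$ and $b$ are. By contrast, Theorem 4.3 shows that the worst-case level of (2.1) tends to one as $a\to0$.

The proof of (a) also suggests the remedy. The weight of an observation before the break should not depend on when the break occurs.

## 3 Testing with a random change-point – a general approach

### 3.1 The model

Let the observations take values in a separable Hilbert space $\mathcal S$, and let
$$Z_i=\mu_1+\varepsilon_i(1)\quad(i\le K),\qquad Z_i=\mu_2+\varepsilon_i(2)\quad(i>K).$$
The means may depend on $n$. Stopping times refer to a filtration $(\mathcal F_i)$ to which both error sequences are adapted. For $\ell=1,2$ we use two assumptions.

**(A1)** The process $S_{n,\ell}(s)=\sqrt n\int_0^s\varepsilon_{\lceil nx\rceil}(\ell)dx$ converges weakly in $C([0,1],\mathcal S)$ to a Brownian motion with covariance operator $\Sigma_\ell$. An estimator $\hat\Sigma_\ell$ is available that is consistent in operator norm.

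**(A2)** For each $v\in\mathcal S$ there is a stationary, ergodic, square integrable martingale difference sequence $(m_i(\ell),\mathcal F_i)$ with
$$\max_{k\le n}\Big|\sum_{i\le k}\{\langle v,\varepsilon_i(\ell)\rangle-m_i(\ell)\}\Big|=o_P(\sqrt n).$$

The estimators in (A1) can be computed from the observations with $i\le na$ and $i>nb$, which do not depend on $K$. Assumption (A2) holds for jointly stationary ergodic errors and their natural filtration if $\sum_k\|\mathbb E[\langle v,\varepsilon_k(\ell)\rangle\mid\mathcal F_0]\|_2<\infty$ [see Gordin (1969)].

When $\delta\to\delta_0\ne0$, we put $v=\delta_0/\|\delta_0\|$ and assume that $\sigma_\ell^2=\langle v,\Sigma_\ell v\rangle>0$. Let $\hat\sigma_\ell^2=\langle\hat v,\hat\Sigma_\ell\hat v\rangle$. With
$$X_n(s)=S_{n,1}(s\wedge T)+S_{n,2}(s\vee T)-S_{n,2}(T),\qquad B_n(s)=X_n(s)-sX_n(1),$$
we have the exact decomposition
$$\hat{\mathbb U}_n(s)=G(s,T)\delta+n^{-1/2}B_n(s). \tag{3.1}$$
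Our tests are based on the CUSUM process from which a break of the tolerated size has been removed,
$$\mathbb Y_n(s)=\sqrt n\,\{\langle\hat v,\hat{\mathbb U}_n(s)\rangle-\Delta G(s,\hat t)\}.$$

**Lemma 3.1.** *Assume (A1) and $\delta\to\delta_0\ne0$, and put $h_n=\sqrt n(\|\delta\|-\Delta)$. For arbitrary random $K_n$ we have $\hat t-T=o_P(n^{-1/2})$ and $\hat v-v=o_P(1)$. Uniformly in $s$,*
$$\mathbb Y_n(s)=\langle v,B_n(s)\rangle+h_nG(s,\hat t)+o_P(1). \tag{3.2}$$

**Proof.** The modulus of continuity of $X_n$ is at most the sum of those of $S_{n,1}$ and $S_{n,2}$. Hence $B_n$ is bounded and asymptotically equicontinuous in probability, whatever $T$ is. With $c=\min(a,1-b)$ we have
$$G(T,T)-G(s,T)\ge c|s-T|.$$
Thus (3.1) and $\|\hat{\mathbb U}_n(\hat t)\|\ge\|\hat{\mathbb U}_n(T)\|$ give $\hat t-T=O_P(n^{-1/2})$. By (3.1) again, $\hat v-\delta/\|\delta\|=O_P(n^{-1/2})$. Both are unit vectors, so $\langle\hat v,\delta\rangle=\|\delta\|+O_P(n^{-1})$.

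Next, $\langle\hat v,\hat{\mathbb U}_n(\hat t)\rangle=\|\hat{\mathbb U}_n(\hat t)\|\ge\langle\hat v,\hat{\mathbb U}_n(T)\rangle$ implies
$$c\langle\hat v,\delta\rangle|\hat t-T|\le n^{-1/2}\|B_n(\hat t)-B_n(T)\|=o_P(n^{-1/2}).$$
Since $|G(s,\hat t)-G(s,T)|\le|\hat t-T|$, inserting these estimates in (3.1) proves (3.2). $\Box$

The proof is the same if $\hat t$ maximizes over $[0,1]$, as in Dette and Wied (2016).

### 3.2 Tests for stopping times

Let $w$ have bounded variation on $[0,b]$, and define
$$A(t)=\int_0^tw,\qquad Q(t)=\sigma_1^2\int_0^tw^2+\frac{\sigma_2^2A(t)^2}{1-t}.$$
Choose a positive number $Q^*\ge\max_{[a,b]}Q$; in practice one takes the maximum. Both $w$ and $Q^*$ may depend continuously on $(\sigma_1,\sigma_2)$, where $w$ is normed by its supremum plus its total variation. Let $\chi$ be a step function on $[0,1]$ that vanishes on $[0,b]$ and satisfies $\int\chi=0$ and $\int\chi^2=1$. For $t\in[a,b]$ put
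$$w_t(s)=w(s)I\{s\le t\}-\frac{A(t)}{1-t}I\{s>t\}+\frac{\sqrt{Q^*-Q(t)}}{\sigma_2}\chi(s).$$
The last term makes the variance the same at all dates. Indeed,
$$\int_0^1w_t=0,\qquad\int_0^1w_t\,dG(\cdot,t)=A(t),\qquad\sigma_1^2\int_0^tw_t^2+\sigma_2^2\int_t^1w_t^2=Q^*. \tag{3.3}$$
A hat on these quantities indicates that $\sigma_\ell$ is replaced by $\hat\sigma_\ell$. We reject $H_0$ if
$$L_n:=\frac1{\sqrt{\hat Q^*}}\int_0^1\hat w_{\hat t}\,d\mathbb Y_n>z\qquad\text{and}\qquad\|\hat\delta\|>\Delta/2. \tag{3.4}$$
The second condition serves only to handle the case $\delta=0$.

**Theorem 3.1.** *Assume (A1) and (A2), and let $K_n$ be any sequence of stopping times. If $\delta\to\delta_0\ne0$, then*
$$L_n-h_n\hat A(\hat t)/\sqrt{\hat Q^*}\ \stackrel{\mathcal D}{\Longrightarrow}\ \mathcal N(0,1). \tag{3.5}$$
*If $A>0$ on $[a,b]$ and $\delta$ is fixed, the rejection probability of (3.4) tends to $0$, $\alpha$ or $1$ according as $\|\delta\|$ is smaller than, equal to or greater than $\Delta$.*

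**Proof.** Integration by parts gives $|\int w_t\,df|\le C\sup|f|$, uniformly in $t$ and locally uniformly in $(\sigma_1,\sigma_2)$. For smooth $f$ the integral is continuous in $(t,\sigma_1,\sigma_2)$. It is therefore jointly continuous in these variables and $f\in C[0,1]$.

The processes $\langle v,B_n\rangle$ are tight. By Lemma 3.1 and (3.3), the left side of (3.5) thus equals
$$(Q^*)^{-1/2}\int w_T\,d\langle v,X_n\rangle+o_P(1).$$
By (A2) and the same bound, the integral equals $\sum_i\zeta_{ni}+o_P(1)$, where
$$\zeta_{ni}=n^{-1/2}c_{ni}\,m_i(1+I\{K<i\}),\qquad c_{ni}=n\int_{(i-1)/n}^{i/n}w_T .$$
On $\{K\ge i\}$ the number $c_{ni}$ is the average of $w$ over the $i$th cell. On $\{K<i\}$ it is a function of $K$, which is then known at time $i-1$. Hence $(\zeta_{ni},\mathcal F_i)$ is a martingale difference array.

The $c_{ni}$ are uniformly bounded, and $\mathbb E\max_{i\le n}m_i(\ell)^2=o(n)$ by stationarity. Thus $\mathbb E\max_i\zeta_{ni}^2\to0$. Comparing the limit laws in (A1) and (A2) shows that $\mathbb Em_i(\ell)^2=\sigma_\ell^2$, and the ergodic theorem gives
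$$\max_{k\le n}\Big|\sum_{i\le k}\{m_i(\ell)^2-\sigma_\ell^2\}\Big|=o_P(n).$$
The total variation of $i\mapsto c_{ni}^2$ is bounded by a constant. Summation by parts on each side of $K$ therefore yields
$$\sum_i\zeta_{ni}^2=\sigma_1^2\int_0^Tw_T^2+\sigma_2^2\int_T^1w_T^2+o_P(1)=Q^*+o_P(1).$$
A martingale difference array with $\mathbb E\max_i\zeta_{ni}^2\to0$ and this property has an asymptotically $\mathcal N(0,Q^*)$ sum [see Hall and Heyde (1980), Theorem 3.2]. This proves (3.5).

The last assertion follows from (3.5) and $\hat\delta-\delta=o_P(1)$ if $\delta\ne0$. It follows from $\hat\delta=o_P(1)$ if $\delta=0$. $\Box$

**Remark 3.1.** Let $A>0$ on $[a,b]$, and put $\hat D_n=\hat A(\hat t)^{-1}\int\hat w_{\hat t}\,d\langle\hat v,\hat{\mathbb U}_n\rangle$. By (3.5), the interval
$$\hat D_n\pm\Phi^{-1}(1-\alpha/2)\frac{\sqrt{\hat Q^*}}{\sqrt n\,\hat A(\hat t)}$$
covers $\|\delta\|\neq0$ with probability tending to $1-\alpha$, uniformly over stopping times. The guarantee is not conditional on $K$.

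### 3.3 Tests for arbitrary change-points

If only the mean changes, $K$ may even depend on the future. Any classical change-point test can then be applied to $\mathbb Y_n$.

**Theorem 3.2.** *Assume (A1), $\varepsilon_i(1)=\varepsilon_i(2)$ and $\delta\to\delta_0\ne0$, and write $\sigma=\sigma_1$, $\hat\sigma=\hat\sigma_1$. Let $\psi:C[0,1]\to[0,1]$ be measurable and continuous at almost every path of $B$. If $h_n\to0$, then*
$$\mathbb E\psi(\mathbb Y_n/\hat\sigma)\to\mathbb E\psi(B)$$
*for arbitrary random $K_n$. If $h_n\to h$ and $T\to t$ in probability, the limit is $\mathbb E\psi(B+hG(\cdot,t)/\sigma)$.*

**Proof.** Now $B_n$ does not involve $K$, and $\langle v,B_n\rangle$ converges weakly to $\sigma B$. By the Cameron–Martin theorem, the law of $B+hG(\cdot,t)/\sigma$ is equivalent to that of $B$. Both claims follow from (3.2) and the continuous mapping theorem. $\Box$

## 4 Efficiency bounds

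The bounds are proved in the Gaussian submodel, so they apply to every test that is valid in the generality of Section 3. Let $\mathcal S=\mathbb R$ and
$$\mu_1=\Delta+\frac x{\sqrt n},\qquad\mu_2=\frac y{\sqrt n},\qquad\varepsilon_i(\ell)=\sigma_\ell\sqrt n\Big\{W\Big(\frac in\Big)-W\Big(\frac{i-1}n\Big)\Big\}.$$
Let $\mathcal F_i$ be generated by the first $i$ increments. For given parameters, a stopping time is then a rule based on the observations so far. A test is a sequence of measurable functions $\phi_n(Z_1,\dots,Z_n,K)\in[0,1]$. It may use $\sigma_1$, $\sigma_2$ and *the true change-point*.

Let $\beta_n(t;x,y)$ be the rejection probability at the fixed date $t$. We call a test

- *robust* if, whenever $x=y$, the upper limit of its rejection probability is at most $\alpha$ for every sequence of stopping times;
- *regular* if $\beta_n(t;x,y)\to\beta(t,x-y)$ for all $t,x,y$, where $\beta(t,0)=\alpha$.

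Regularity says that the test is not conservative at fixed dates and that its limiting power is unaffected by a common shift. The *efficacy* and the *efficiency* of a regular test are
$$A(t)=\frac{\partial_h\beta(t,0)}{\Phi'(z)},\qquad e(t)=A(t)_+^2\,V(t),\qquad\text{where } V(t)=\frac{\sigma_1^2}t+\frac{\sigma_2^2}{1-t}.$$
The two-sample test at a known fixed date has $\beta(t,h)=\Phi(h/\sqrt{V(t)}-z)$ and $e\equiv1$. Whenever $\beta(t,h)=\Phi(hA(t)-z)$, the number $e(t)$ is the Pitman efficiency relative to that test.

### 4.1 The attainable efficiencies

**Theorem 4.1.** *A function $A:[a,b]\to\mathbb R$ is the efficacy of a regular robust test if and only if it is absolutely continuous and*
$$A(t)^2V(t)+\sigma_1^2\int_a^t\Big(A'(s)-\frac{A(s)}s\Big)^2ds\le1\qquad\text{for all }t\in[a,b]. \tag{4.1}$$
*Every such $A$ is attained, with $\beta(t,h)=\Phi(hA(t)-z)$, by a test that does not use $K$.*

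For fixed dates the only constraint is $A^2V\le1$. The integral in (4.1) is thus the exact cost of an unknown trigger.

For the proof, let $\phi^y_{n,t}$ be the value of the test at the fixed date $t$ when $x=y$, viewed as a function of $W$. For a centered normal variable $N$ put $\mathcal E(N)=\exp(N-\frac12\operatorname{Var}N)$. With $t_n=k_n(t)/n$, the Gaussian likelihood ratio gives
$$\beta_n(t;y+x',y+y')=\mathbb E\Big[\phi_{n,t}^y\,\mathcal E\Big(\frac{x'W(t_n)}{\sigma_1}+\frac{y'\{W(1)-W(t_n)\}}{\sigma_2}\Big)\Big]. \tag{4.2}$$
Replacing $t_n$ by $t$ changes the right side by $o(1)$. The next lemma shows that the decision rule used at a late date determines the power at all earlier dates.

**Lemma 4.1.** *For a regular robust test, $a\le s\le t\le b$ and all $y,h$,*
$$\beta(s,h)=\lim_{n\to\infty}\mathbb E\big[\phi_{n,t}^y\,\mathcal E(hW(s)/\sigma_1)\big].$$

**Proof.** Let $D_n=\mathbb E[\phi^y_{n,s}-\phi^y_{n,t}\mid\mathcal F_{k_n(s)}]$. Define the stopping time $K=k_n(s)$ if $D_n>0$, and $K=k_n(t)$ otherwise. Its rejection probability is $\mathbb E\phi^y_{n,t}+\mathbb ED_n^+$.

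Regularity gives $\mathbb E\phi_{n,t}^y\to\alpha$ and $\mathbb ED_n\to0$. Robustness then gives $\mathbb ED_n^+\to0$. Hence $D_n\to0$ in $L^1$, and also in $L^2$ because $|D_n|\le1$. As $W(s_n)$ is $\mathcal F_{k_n(s)}$-measurable,
$$\mathbb E\big[(\phi^y_{n,s}-\phi^y_{n,t})\,\mathcal E(hW(s_n)/\sigma_1)\big]=\mathbb E\big[D_n\,\mathcal E(hW(s_n)/\sigma_1)\big]\to0 .$$
Now apply (4.2) at the date $s$. $\Box$

**Proof of Theorem 4.1.** Since $(A^2/s)'=(A')^2-(A'-A/s)^2$, the left side of (4.1) equals
$$\sigma_1^2\frac{A(a)^2}a+\sigma_1^2\int_a^t(A')^2+\sigma_2^2\frac{A(t)^2}{1-t}. \tag{4.3}$$

*Necessity.* Fix $t$ and let $\phi$ be a weak limit point of $\phi^0_{n,t}$ in $L^2$. Then $0\le\phi\le1$ and $\mathbb E\phi=\alpha$. Lemma 4.1 and (4.2) give
$$\beta(s,h)=\mathbb E\Big[\phi\,\mathcal E\Big(\frac{hW(s)}{\sigma_1}\Big)\Big]\quad(a\le s\le t),\qquad\beta(t,h)=\mathbb E\Big[\phi\,\mathcal E\Big(-\frac{h\{W(1)-W(t)\}}{\sigma_2}\Big)\Big]. \tag{4.4}$$
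For every standard normal variable $N$ on the same space,
$$\mathbb E[\phi N]=z\alpha+\mathbb E[\phi(N-z)]\le z\alpha+\mathbb E(N-z)_+=\Phi'(z).$$
By the Riesz representation theorem there is therefore an $f\in L^2[0,1]$ with $\int f^2\le1$ such that
$$\mathbb E\Big[\phi\int g\,dW\Big]=\Phi'(z)\int fg\qquad\text{for all }g\in L^2[0,1].$$
Differentiating (4.4) at $h=0$ yields
$$\sigma_1A(s)=\int_0^sf\quad(a\le s\le t),\qquad\sigma_2A(t)=-\int_t^1f .$$
The case $t=b$ shows that $A$ is absolutely continuous. For general $t$, the Cauchy–Schwarz inequality on $[0,a]$ and on $[t,1]$ shows that (4.3) is at most $\int f^2\le1$.

*Sufficiency.* Extend $A$ linearly to $[0,a]$ with $A(0)=0$. Choose smooth functions $w^{(j)}\to A'$ in $L^2[0,b]$. The corresponding functions $A_j$ and $Q_j$ of Section 3.2 converge uniformly on $[a,b]$ to $A$ and to (4.3). Hence $Q_j^*=\max(1,\max Q_j)\to1$.

Consider the test $L_n>z$ built from $w^{(j)}$, $Q_j^*$ and the known variances. It is shift invariant. Since (3.5) holds along arbitrary sequences, its rejection probability at $x=y$ tends to $\alpha$ uniformly over stopping times. For the same reason, its power at fixed dates tends to $\Phi(hA_j(t)/\sqrt{Q_j^*}-z)$ uniformly in $t$ and $|h|\le j$. Letting $j=j_n\to\infty$ sufficiently slowly gives the required test. $\Box$

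**Remark 4.1.** No regular robust test is efficient at two dates. If $e(t)=1$, then (4.1) forces $A(s)/s$ to be constant on $[a,t]$. Since $s^2V(s)$ is strictly increasing, $e(s)=s^2V(s)/\{t^2V(t)\}<1$ for all $s\in[a,t)$.

### 4.2 The attainable power functions

The efficacy describes the power near the boundary of the null hypothesis. If the variance is constant, the whole power function can be described.

**Theorem 4.2.** *Let $\sigma_1=\sigma_2=\sigma$. A function $\beta$ is the limiting power function of a regular robust test if and only if*
$$\beta(t,h)=\mathbb E\,\psi\big(B+hG(\cdot,t)/\sigma\big)\qquad\text{for all }t\in[a,b],\ h\in\mathbb R, \tag{4.5}$$
*for a single measurable $\psi:C[0,1]\to[0,1]$ with $\mathbb E\psi(B)=\alpha$.*

**Proof.** Consider a regular robust test, and let $\phi$ be a weak limit point of $\phi^0_{n,b}$. The variable $\phi^y_{n,b}$ is $\phi^0_{n,b}$ evaluated at the path $s\mapsto W(s)+ys/\sigma$. By Lemma 4.1 and the Cameron–Martin formula,
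$$\beta(t,h)=\mathbb E\big[\phi\,\mathcal E\big(\{hW(t)+yW(1)\}/\sigma\big)\big]\qquad\text{for all }t,h,y .$$
Choose $y=-ht$ and define $\psi(B)=\mathbb E[\phi\mid B]$. Then $\beta(t,h)=\mathbb E[\psi(B)\,\mathcal E(hB(t)/\sigma)]$. This is (4.5), because $G$ is the covariance function of $B$.

Conversely, given $\psi$, choose continuous $\psi_j$ with values in $[0,1]$ and $\mathbb E|\psi_j(B)-\psi(B)|\to0$. By absolute continuity, their power functions (4.5) converge pointwise to that of $\psi$. Theorem 3.2 applies to the shift invariant tests $\psi_j(\mathbb Y_n/\sigma)$ along arbitrary sequences. As in the previous proof, we let $j=j_n\to\infty$ slowly. $\Box$

The right side of (4.5) is the local power of a *classical* test of no change against a break of size $h/\sqrt n$. Such a break is too small to be dated, and the test $\psi$ does not know $t$. In our problem the break has size close to $\Delta$, and its date is given to the statistician. Theorem 4.2 says that, once the tolerated break has been subtracted, this knowledge is of no further use.

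For example, let $\pi$ be a probability measure with compact support in $[a,b]\times(0,\infty)$. By the Neyman–Pearson lemma, the greatest $\pi$-average power among regular robust tests is obtained by rejecting for large values of
$$\int\exp\Big(\frac{h\mathbb Y_n(t)}{\sigma^2}-\frac{h^2p(t)}{2\sigma^2}\Big)\pi(dt,dh).$$
This is a one-sided statistic of the type of Andrews and Ploberger (1994). It averages over dates although the true date is known.

### 4.3 Conservative tests

We now drop regularity. For an arbitrary test, let $\bar\alpha$ be the upper limit of the supremum, over stopping times, of the rejection probability at $x=y=0$. Let
$$\underline\beta(\rho)=\inf_{t\in[a,b]}\liminf_{n\to\infty}\beta_n\big(t;\rho\sqrt{V(t)},0\big)$$
be the power guaranteed against an excess of $\rho$ standard errors.

**Theorem 4.3.** *Fix $b,\sigma_1,\sigma_2$ and $\epsilon\in(0,1)$, and put $\rho_a=\sqrt{2\log\log(1/a)}$. For all sufficiently small $a$:*

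*(a) every test satisfies $\bar\alpha\ge\underline\beta(\rho)-\epsilon$ for $0\le\rho\le(1-\epsilon)\rho_a$;*

*(b) some test that does not use $K$ satisfies $\bar\alpha\le\epsilon$ and $\underline\beta((1+\epsilon)\rho_a)\ge1-\epsilon$.*

**Proof.** (a) Let $\lambda=\log(1/a)$, $J=\lfloor\lambda/(2\log\lambda)\rfloor$ and $t_j=a\lambda^{j-1}$ for $1\le j\le J$. These dates lie in $[a,\sqrt a]$. Put $\mathcal G_j=\mathcal F_{k_n(t_j)}$ and $g_j=\mathbb E[\phi^0_{n,t_j}\mid\mathcal G_j]$. Define the Snell envelope
$$R_J=g_J,\qquad R_j=\max(g_j,\mathbb E[R_{j+1}\mid\mathcal G_j]).$$
Stopping at the first $j$ with $R_j=g_j$ gives the rejection probability $\mathbb ER_1$.

Set $M_1=1-R_1$ and, with the convention $0/0=0$,
$$M_{j+1}=M_j\frac{1-R_{j+1}}{\mathbb E[1-R_{j+1}\mid\mathcal G_j]} .$$
Since $1-R_j\le\mathbb E[1-R_{j+1}\mid\mathcal G_j]$, induction shows that $0\le M_j\le1-R_j$ and that $M$ is a martingale. Thus $\phi^*=1-M_J$ takes values in $[0,1]$, has mean $\mathbb ER_1$, and satisfies $\mathbb E[\phi^*\mid\mathcal G_j]\ge g_j$.

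The likelihood ratio in (4.2) is $\mathcal G_j$-measurable when $y'=0$. Hence the power at $t_j$ is at most $\mathbb E[\phi^*\Lambda_j]+o(1)$, where
$$\Lambda_j=\mathcal E\big(\gamma_jW(t_j)/\sqrt{t_j}\big),\qquad\gamma_j=\rho\sqrt{t_jV(t_j)}/\sigma_1 .$$
Averaging over $j$ and letting $n\to\infty$ gives
$$\underline\beta(\rho)\le\bar\alpha+\mathbb E\Big|\frac1J\sum_j\Lambda_j-1\Big|. \tag{4.6}$$

As $a\to0$, we have $\log J\sim\log\lambda$, and $t_jV(t_j)\to\sigma_1^2$ uniformly in $j$. Thus $\gamma_j\le q^{-1}\sqrt{2\log J}$ for small $a$, where $q=1/(1-\epsilon/2)\in(1,2)$. Let $\tilde\Lambda_j$ be defined like $\Lambda_j$, with $W(t_j)-W(t_{j-1})$ in place of $W(t_j)$ and $t_0=0$. By independence of the increments,
$$\mathbb E|\Lambda_j-\tilde\Lambda_j|\le(e^{\gamma_j^2/\lambda}-1)^{1/2}\to0$$
uniformly in $j$ and $\rho$.

The $\tilde\Lambda_j$ are independent with mean one. For independent centered variables, von Bahr and Esseen (1965) proved that $\mathbb E|\sum X_j|^q\le2\sum\mathbb E|X_j|^q$. Therefore
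$$\mathbb E\Big|\frac1J\sum_j\tilde\Lambda_j-1\Big|^q\le4J^{1-q}\max_je^{q(q-1)\gamma_j^2/2}\le4J^{-(q-1)\epsilon/2}\to0 .$$
The last term in (4.6) is thus at most $\epsilon$ for small $a$.

(b) Reject if $\sqrt n(|\hat\delta|-\Delta)/\sqrt{V(\hat t)}>(1+\epsilon/2)\rho_a$. By Lemma 3.1 the statistic equals
$$V(T)^{-1/2}\Big\{x-y+\frac{\sigma_1W(T)}T-\frac{\sigma_2\{W(1)-W(T)\}}{1-T}\Big\}+o_P(1).$$
For $x=y$ the leading term is at most
$$\sup_{a\le t\le b}\frac{|W(t)|}{\sqrt t}+\frac{2\sup|W|}{\sqrt{1-b}} .$$
By the law of the iterated logarithm, this is below $(1+\epsilon/4)\rho_a$ with probability tending to one as $a\to0$. The limiting power is $\Phi(\epsilon\rho_a/2)$, which tends to one. $\Box$

A test with the limiting power of the two-sample test has $\underline\beta(\rho)=\Phi(\rho-z)$. By part (a), its worst-case level tends to one as $a\to0$. The constant $\sqrt2$ also governs the detection of a break whose date is unknown [see Verzelen et al. (2023)]. Here it appears although the date is known.

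## 5 Applications

### 5.1 Weights with maximin efficiency

Put $r=\sigma_2^2/\sigma_1^2$ and
$$u(t)=t+\frac{rt^2}{1-t},\qquad \mathcal I=\int_a^b\frac{t^2u'(t)^2}{4u(t)^3}\,dt .$$

**Corollary 5.1.** *Assume that $\{(1-b)/b+r\}^2\ge r(1-r)$, which holds if $r\ge1/2$ or $b\le0.82$. Then the maximum of $\min_{[a,b]}e$ over regular robust tests is $1/(1+\mathcal I)$. It is attained by (3.4) with $Q^*=\max Q$, where $A=V^{-1/2}$ on $[a,b]$ and $A$ is linear on $[0,a]$. For $\sigma_1=\sigma_2$ the maximum equals*
$$\Big(1+\frac14\log\frac{b(1-a)}{a(1-b)}\Big)^{-1}. \tag{5.1}$$

**Proof.** Let $A_*=V^{-1/2}$, so that $\sigma_1A_*(t)/t=u(t)^{-1/2}$. For $A_*$, the left side of (4.1) increases from $1$ at $t=a$ to $1+\mathcal I$ at $t=b$. Hence $Q^*=1+\mathcal I$, and by Theorem 3.1 the test has constant efficiency $1/(1+\mathcal I)$.

Let $\mathcal Q$ be the symmetric bilinear form whose quadratic form is (4.3) at $t=b$. Integration by parts gives
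$$\mathcal Q(A,A_*)=\sigma_1^2A(a)\Big\{\frac{A_*(a)}a-A_*'(a)\Big\}+\sigma_1^2\int_a^bA\,(-A_*'')+A(b)\Big\{\sigma_1^2A_*'(b)+\frac{\sigma_2^2A_*(b)}{1-b}\Big\}.$$
The function $1/V$ is half the harmonic mean of two positive affine functions, so it is concave. Thus $A_*$ is concave on $[0,1]$ with $A_*(0)=0$, and the first two coefficients of $A$ are nonnegative. The third has the sign of
$$\frac{2\sigma_2^2V(b)}{1-b}-\sigma_1^2V'(b)=\frac{\sigma_1^4}{(1-b)^2}\Big[\Big(\frac{1-b}b+r\Big)^2-r(1-r)\Big]\ge0 .$$

Suppose that a regular robust test has $e\ge e_0>0$ on $[a,b]$. Then $A\ge\sqrt{e_0}A_*$, and $\mathcal Q(A,A)\le1$ by Theorem 4.1. The Cauchy–Schwarz inequality yields
$$\sqrt{e_0}\,(1+\mathcal I)\le\mathcal Q(A,A_*)\le\sqrt{1+\mathcal I},$$
which is the bound. The sufficient condition on $b$ follows from $\sqrt{r(1-r)}-r\le(\sqrt2-1)/2$ for $r\le1$. For $r=1$ the integrand of $\mathcal I$ is $1/(4p)$, which gives (5.1). $\Box$

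Table 1 evaluates these formulas for equal variances and $b=1-a$. For the tabulated values $a\le0.15$, the robust test has a higher minimal efficiency than the test (2.2), which is not robust.

| $a$ | 0.25 | 0.15 | 0.10 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| Efficiency (5.1) | 0.65 | 0.54 | 0.48 | 0.40 | 0.30 |
| Interval length relative to the two-sample interval | 1.24 | 1.37 | 1.45 | 1.57 | 1.82 |
| Minimal efficiency of (2.2) | 0.68 | 0.51 | 0.38 | 0.22 | 0.05 |

*Table 1: The asymptotic cost of an unknown trigger.*

### 5.2 Changes in the mean only

If the errors are the same in both regimes, the term involving $\chi$ is not needed. Let $A(0)=A(1)=0$, with $A'$ of bounded variation, and reject if
$$\int_0^1A'\,d\mathbb Y_n>z\hat\sigma\Big(\int_0^1(A')^2\Big)^{1/2}.$$
By Theorem 3.2 this test is asymptotically exact at $\|\delta\|=\Delta$ for arbitrary random $K$.

Take $A=\sqrt p$ on $[a,b]$ and linear elsewhere. Then $\int(A')^2=1+\mathcal I$, so the efficiency (5.1) is attained. Protection against change-points that anticipate the future therefore costs nothing extra. These weights are a trimmed version of the contrast of Abelson and Tukey (1963).

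The choice $A=p$ gives the contrast of Chernoff and Zacks (1964), with efficiency $3t(1-t)$. It estimates $\delta$ by $2p(\hat t)^{-1}\int\hat{\mathbb U}_n$. Thus integrating the CUSUM process itself, in place of its square as in (2.2), removes the size distortion.

### 5.3 Changes in the variance and in the distribution

Suppose that each regime consists of independent, identically distributed observations, each independent of the past of the filtration. If the mean is constant and fourth moments exist, Theorem 3.1 applied to $Z_iZ_i^T$ gives a test for a relevant change in the covariance matrix.

For real observations with distribution functions $F_1$ and $F_2$, apply the theorem to $I\{Z_i\le\cdot\}-I\{0\le\cdot\}\in L^2(\mathbb R)$. The squared norm of this element is $|Z_i|$. If first moments exist, (A1) therefore follows from the invariance principle of Kuelbs (1973) and the law of large numbers, and (A2) is immediate. This gives a test of $\int(F_1-F_2)^2\le\Delta^2$ that is valid for all stopping times. In both examples $\sigma_1\ne\sigma_2$ in general, so the construction of Section 3.2 is needed.

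**Remark 5.1.** The exact characterizations in Section 4 concern regular tests. For conservative tests, Theorem 4.3 is sharp as $a\to0$, but we have not determined the optimum for fixed $a$.

The bounds also rely on triggers that may refer to the level $\mu_1$, as a rule with a target does. Suppose instead that a trigger is known to use only differences of past observations. In the Gaussian model, $\{K=k\}$ is then independent of the two segment means at $k$, and the two-sample test remains valid [compare Chen and Andrews (2023)].
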